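# Posterior Sampling through a Single Scalar: Bayesian Simple Regret Lower Bounds for PIMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) and the probability of improvement from the maximum of a sample path (PIMS) both draw one posterior sample path per iteration. Takeno et al. (2024) proved Bayesian cumulative regret (BCR) bounds of the same order for them. TS uses the location of the sampled maximum, whereas PIMS keeps only its value. We ask whether this makes the best evaluated point worse.

We first show that PIMS nearly repeats itself. In every dimension, the largest posterior correlation between its query and an earlier query is on average at least $1-T^{-1/6+o(1)}$. Consequently, its Bayesian simple regret (BSR) is polynomially larger than that of TS for the squared exponential kernel in every dimension $d\ge13$, and for every Matérn kernel in all sufficiently high dimensions. For the exponential kernel, a gap already appears on an interval. There TS attains $T^{-1+o(1)}$, while PIMS, GP-UCB and expected improvement all incur $\Omega((T\log T)^{-3/4})$.

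## 1 Introduction

Bayesian optimization (BO) maximizes an unknown function from noisy evaluations, usually with a Gaussian process (GP) model. Its theory mostly concerns cumulative regret. Experiments, in contrast, commonly report the regret of the best point evaluated so far, whose expectation is the BSR. The usual link between them is ${\rm BSR}_T\le{\rm BCR}_T/T$.

Takeno et al. (2024) analyzed two acquisition functions without tuning parameters. TS evaluates the maximizer of a posterior sample path. PIMS evaluates the point most likely to exceed the maximum value of that path. The two obtain the same rates in their analysis, and PIMS often has smaller simple regret in their experiments.

However, the two methods use randomness differently. Given the data, the query of TS ranges over a $d$-dimensional region, while the query of PIMS is a function of one random number. Cumulative regret does not penalize the repetition of a good point, but repetition cannot improve the best point. We therefore ask: **does reducing the sample path to its maximum value change the rate of the BSR?** We prove that it does, with the kernel, domain and noise variance fixed as $T\to\infty$.

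The technical difficulty is that the posterior changes after every observation. A one-parameter family of queries that keeps moving could still fill space, especially near ties of the acquisition function. We limit this behavior with a potential argument that needs no nondegeneracy assumption on the acquisition function.

Our contributions are as follows:

1. We prove a redundancy bound for the queries of PIMS, whose exponent is independent of the dimension (Theorem 4.1).
2. We deduce BSR lower bounds that separate PIMS from TS for the squared exponential (SE) kernel and all Matérn kernels in high dimensions (Theorem 4.2).
3. For the exponential kernel on an interval, we prove a larger separation, which also covers GP-UCB with adaptively chosen confidence parameters (Theorem 4.3).

The comparison needs an upper bound for TS, which Section 3 supplies. Table 1 summarizes the rates.

| Kernel and dimension | TS, upper bound | PIMS, lower bound |
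|---|---|---|
| SE or Matérn with $\nu>2$; $d\ge13$ | $T^{-\frac12-\frac2d}$ | $T^{-\frac12-\frac{11}{6(d-1)}}$ |
| Matérn with $\nu\le2$; $d>12\nu$ | $T^{-\frac12-\frac\nu d}$ | $T^{-\frac12-\frac{11\nu}{12(d-\nu)}}$ |
| Matérn with $\nu=1/2$; $d=1$ | $T^{-1}$ | $T^{-3/4}$ |

*Table 1: BSR bounds up to factors $T^{o(1)}$. In every row, both methods have ${\rm BCR}_T\le T^{1/2+o(1)}$.*

## 2 Background

### 2.1 Problem Statement

Let $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$, to be maximized over $\mathcal X=[0,1]^d$. The kernel is Matérn with smoothness $\nu>0$ or SE, which we treat as $\nu=\infty$. It has an arbitrary length scale and satisfies $k(x,x)=1$. Put $\alpha=\min\{\nu,2\}$.

At iteration $t$, we observe $y_t=f(x_t)+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Let $\mathcal D_t=\{(x_i,y_i)\}_{i\le t}$. The posterior mean, standard deviation and correlation given $\mathcal D_t$ are $\mu_t$, $\sigma_t$ and $\varrho_t$. We write
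$$A_t(x,\xi)=\mu_t(x)+\xi\sigma_t(x).$$

Both algorithms draw $g_t\sim p(f\mid\mathcal D_{t-1})$ and put $g_t^*=\max_{\mathcal X}g_t$. TS evaluates a maximizer of $g_t$. PIMS evaluates a point attaining
$$\xi_t=\min_{x\in\mathcal X}\frac{g_t^*-\mu_{t-1}(x)}{\sigma_{t-1}(x)}.$$
Ties are broken by a fixed measurable rule.

We use three known facts.

- **(F1)** For non-integer $0<a<\nu$, the path $f$ is in the Hölder class $C^a$ on bounded cubes (Da Costa et al., 2023). Its norm has a Gaussian tail by Fernique's theorem.
- **(F2)** For a Matérn kernel, the reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with equivalent norm. Thus $\|\varphi((\cdot-z)/w)\|_{\mathcal H}\le C_\varphi w^{-\nu}$ for smooth, compactly supported $\varphi$ and $w\le1$.
- **(F3)** We have $\sigma_t^2(x)\ge\sigma^2/(\sigma^2+t)$. The PIMS query maximizes $A_{t-1}(\cdot,\xi_t)$, and the maximum equals $g_t^*$ (Takeno et al., 2024, Lemma 4.2 and Appendix A).

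Positive constants $c,C$ may change between lines and never depend on $T$, which is assumed large. A bound $T^{p+o(1)}$ means that the exponent $p$ holds up to any fixed slack for large $T$.

### 2.2 Performance Measure

Let $x^*$ maximize $f$ on $\mathcal X$, and put $f^*=f(x^*)$, $r(x)=f^*-f(x)$ and $S_h=\{x\in\mathcal X:r(x)\le h\}$. Following Takeno et al. (2024), define
$${\rm BCR}_T=\mathbb E\sum_{t\le T}r(x_t),\qquad {\rm BSR}_T=\mathbb E\min_{t\le T}r(x_t).$$
We also use
$$\Gamma_T=\mathbb E\sum_{t\le T}\sigma_{t-1}^2(x_t)\in[1,T].$$
It satisfies $\Gamma_T\le C\gamma_T$, where $\gamma_T$ is the maximum information gain (Srinivas et al., 2010).

### 2.3 Related Work

PIMS is max-value entropy search with one sample, and its equivalence to a randomized GP-UCB goes back to Wang and Jegelka (2017). The Bayesian analysis of TS rests on the equality in posterior law of $x_t$ and $x^*$ (Russo and Van Roy, 2014).

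Recent work obtains cumulative regret near $\sqrt T$ by localizing the information gain. Iwazaki (2025) and Takeno and Iwazaki (2026) do so with high probability for GP-UCB and TS. Zheng (2026) does so in expectation for several UCB rules with smooth kernels, by bounding the expected number of near-optimal cells. Our Lemmas C.3 and C.4 follow this approach. The Cameron–Martin comparison in Lemma C.3 is in the spirit of Molchan (1999).

The lower bounds of Scarlett (2018) and Wang et al. (2022) concern cumulative regret or one returned point, so they do not bound the BSR. We borrow Scarlett's random translation of a stationary path.

Astete-Morales et al. (2016) showed that best-query and recommendation regrets can have different rates in noisy optimization. They obtained the exponent $1/2+2/d$ for a modified evolution strategy on a quadratic, under convergence assumptions. Theorem 4.1 is related to the observation that a leader perturbed by random walks rarely changes (Devroye et al., 2013). Here the algorithm controls the walk and redraws its ranking criterion at every iteration. We know of no earlier BSR separation between TS and PIMS for a fixed kernel, domain and positive noise variance.

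## 3 A BSR Upper Bound for TS

The following bound is our benchmark.

**Proposition 3.1.** TS satisfies ${\rm BSR}_T\le T^{-\min\{1,\,1/2+\alpha/d\}+o(1)}$.

See Appendix A for the proof. Informally, TS locates $x^*$ to within $T^{-1/(2\alpha)}$, and then gains a further factor $T^{-1/d}$ in distance by scattering its queries.

## 4 BSR Lower Bounds for PIMS

### 4.1 Regret Analysis

Call a random set $J$ of iterations *admissible* if $\mathcal D_{t-1}$ and $x_t$ determine whether $t\in J$. For $t\in J$, define the *novelty*
$$\omega_t=1-\max\bigl(\{0\}\cup\{\varrho_{t-1}(x_t,x_j):j\in J,\ j<t\}\bigr).$$

**Theorem 4.1.** For PIMS and every admissible $J$,
$$\mathbb E\sum_{t\in J,\ t\le T}\omega_t\le C\,T^{5/6}\,\Gamma_T^{2/3}\,(\log T)^{3/2}.$$
For SE and Matérn kernels, the right-hand side is $T^{5/6+o(1)}$.

*Short proof.* Consider the upper envelope of the lines $\xi\mapsto A_t(x_j,\xi)$ over earlier queries. Take the typical scale $\sigma_t\approx T^{-1/2}$, and ignore $\Gamma_T$ and logarithms. The area under this envelope is almost a submartingale, and it can increase by only about $T^{-1/2}$ over the last $T/2$ iterations.

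A favorable observation lifts the line of the new query above the envelope by about $\omega_t/T$. This advantage persists over a $\xi$-interval of length $w$, up to a curvature error. Because $g_t^*$ is anti-concentrated, that error averages $w^2/T$. Hence $\sum_t\omega_t\lesssim\sqrt T/w+T^{3/2}\cdot w^2$ once the slope range $T^{-1/2}$ and the density bound $\sqrt T$ are accounted for, and $w=T^{-1/3}$ gives the exponent. Appendix B.1 gives the complete proof. ∎

Taking $J=\mathbb N$ gives the correlation statement in the abstract. Taking $J$ to be a packing of the queries shows that they occupy few small balls, which yields the following theorem.

**Theorem 4.2.** Let $\kappa=\nu$ if $\nu\le2$, and $\kappa=1$ otherwise. If $d>12\kappa$, then PIMS satisfies
$${\rm BSR}_T\ge T^{-\frac12-\frac{11\alpha}{12(d-\kappa)}-o(1)}.$$

See Appendix B.2 for the proof. The condition $d>12\kappa$ is exactly $\frac{11}{12(d-\kappa)}<\frac1d$. Thus, by Proposition 3.1, the ratio of the BSR of PIMS to that of TS grows polynomially.

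### 4.2 Relationship with GP-UCB

Call an algorithm *UCB-type* if $x_t$ maximizes $A_{t-1}(\cdot,\xi_t)$, where $\xi_t\in\mathbb R$ is any function of the past and of internal randomness, and
$$\sup_t|\xi_t|/\sqrt{\log(t+1)}<\infty\quad\text{almost surely}.$$
This includes GP-UCB with its usual schedule. It includes PIMS by (F3), Lemma C.1 and the Borel–Cantelli lemma. It also includes expected improvement (EI) over the maximal posterior mean, as verified in Appendix B.3.

**Theorem 4.3.** Let $d=1$ and $k(x,x')=e^{-\lambda|x-x'|}$ with $\lambda>0$. Every UCB-type algorithm satisfies
$${\rm BSR}_T\ge c\,(T\log T)^{-3/4},$$
where $c>0$ may depend on the algorithm.

See Appendix B.3 for the proof. TS attains $T^{-1+o(1)}$ in this setting, and no adaptive choice of confidence parameters of this size can match it. The reason is that a low observation leaves a convex kink in the acquisition function. The kink excludes an adjacent interval from all remaining queries up to time $T$.

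## 5 Conclusion

PIMS retains enough of a posterior sample to keep its cumulative regret near $\sqrt T$, but its queries are strongly redundant. In the settings of Table 1, this makes its best evaluated point polynomially worse than that of TS.

**Limitations and Future Works.** We have not determined the exact BSR exponent of PIMS. The gap in Theorem 4.2 is small, and we do not claim that its dimension threshold is sharp. Our results are asymptotic at fixed positive noise, so they do not contradict the nearly noiseless experiments of Takeno et al. (2024). Finally, the BSR uses the true function to select the best query, and our separation does not concern a point recommended from the data.

## Appendix A Proof regarding TS

The notation $\beta$, $w(h)$ and $M(h)$ comes from Appendix C, which is independent of Appendices A and B.

Fix a finite partition of $\mathcal X$. Let $\tau$ be the first iteration at which TS queries the cell of $x^*$. Let $N_T$ be the number of cells visited by time $T$. Given $\mathcal D_{t-1}$, the points $x_t$ and $x^*$ have the same law. Hence $\Pr(\tau\ge t)$ equals the probability that $x_t$ enters a new cell. Summing over $t\le T$ gives
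$$\Pr(\tau>T)\le\mathbb EN_T/T.$$

Fix a non-integer $a\in(\alpha/2,\alpha)$ and $\varepsilon\in[1/T,1]$, and define $\rho$ by $\rho^a=\varepsilon/\log^2T$. Form the partition by intersecting a grid of mesh in $[\rho/2,\rho]$ with the $3^d$ relatively open faces of $\mathcal X$, including its interior.

Every $x$ in the cell of $x^*$ has $r(x)\le C\|f\|_{C^a}\rho^a$. For $a>1$, this uses that the gradient along the face of $x^*$ vanishes at $x^*$. By (F1), $r\le\varepsilon$ on that cell except with probability at most $T^{-2}$.

Take $h=\rho^{\alpha d/(d+2\alpha)}\ge T^{-3}$. Lemmas C.3 and C.4 give
$$\mathbb EN_T\le\mathbb E\#\{t\le T:r(x_t)>h\}+C\,\mathbb EM(h)\,\bigl(2+w(h)/\rho\bigr)^d\le T^{o(1)}h^{-2}.$$
Since $a$ can be arbitrarily close to $\alpha$, we obtain, uniformly in $\varepsilon\in[1/T,1]$,
$$\Pr\Bigl(\min_{t\le T}r(x_t)>\varepsilon\Bigr)\le\min\bigl\{1,\ T^{-1+o(1)}\varepsilon^{-2d/(d+2\alpha)}\bigr\}.$$
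The integral over $[1/T,1]$ is at most $T^{-\min\{1,1/2+\alpha/d\}+o(1)}$. The range $\varepsilon<1/T$ contributes at most $1/T$. The range $[1,\log T]$ contributes at most $T^{-1+o(1)}$, by the bound at $\varepsilon=1$. The remaining range is negligible by (F1). ∎

## Appendix B Proof regarding PIMS

### B.1 Proof of Theorem 4.1

It suffices to bound the sum over $T_0<t\le T$, where $T_0=\lceil T/2\rceil$, and then add the bounds over successive halvings.

Put $\Gamma=\Gamma_T$ and $w=(\Gamma/T)^{1/3}\le1$. Let $\bar y$ and $\bar\epsilon$ be the averages of the first $T_0$ observations and noises, and set
$$m=\bar y-\beta/\sqrt T.$$
For $t>T_0$, the pairs $(g_t^*,m)$ and $(f^*,m)$ have the same law. Since $f^*\ge\bar y-\bar\epsilon$, we have $\Pr(g_t^*<m)\le T^{-3}$ when the constant in $\beta$ is large enough.

Fix a dyadic level $s\le1$. Call $t\in J\cap(T_0,T]$ *active* if
$$s/2<\sigma_{t-1}(x_t)\le s,\qquad|\xi_t|\le\beta,\qquad g_t^*\ge m.$$
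By (F3), only $O(\log T)$ levels occur, all with $s\ge c/\sqrt T$. The expected number of iterations in $J\cap(T_0,T]$ that are active at no level is at most one.

Write $v_t=\sigma_{t-1}(x_t)$ and $q_t=v_t^2/(v_t^2+\sigma^2)$. Gaussian conditioning gives
$$\mu_t(x)-\mu_{t-1}(x)=\zeta_t\sqrt{q_t}\,\varrho_{t-1}(x,x_t)\sigma_{t-1}(x),\qquad 0\le\sigma_{t-1}(x)-\sigma_t(x)\le q_t\sigma_{t-1}(x).\tag{1}$$
Here $\zeta_t$ is standard normal and independent of $(\mathcal D_{t-1},g_1,\dots,g_t)$.

**Step 1: the total gain is small.** Let $B=\beta+2$ and
$$V_t(\xi)=\max\bigl(\{m\}\cup\{A_t(x_j,\xi):j\le t\text{ active}\}\bigr).$$
Define $V_t^-$ in the same way, with $j<t$. The gain at iteration $t$ is
$$G_t=\int_{-B}^B(V_t-V_t^-)\,d\xi\ge0.$$
Retaining the maximizer in $V_{t-1}(\xi)$ and using (1) shows that
$$\mathbb EV_t^-(\xi)\ge\mathbb EV_{t-1}(\xi)-Bs\,\mathbb Eq_t\qquad(|\xi|\le B).$$
Moreover, $V_{T_0}=m$, and Jensen's inequality gives
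$$\mathbb EV_T(\xi)\le\mathbb E\max\{m,f^*\}+Bs\le\mathbb Ef^*+\mathbb E|\bar\epsilon|+Bs.$$
We also have $\mathbb E[f^*-m]={\rm BCR}_{T_0}/T_0+\beta/\sqrt T$. By (F3), Lemma C.1 and Cauchy–Schwarz,
$${\rm BCR}_T=\mathbb E\sum_{t\le T}\bigl(g_t^*-\mu_{t-1}(x_t)\bigr)=\mathbb E\sum_{t\le T}\xi_tv_t\le C\beta\sqrt{T\Gamma}.$$
Telescoping, with $s\ge c/\sqrt T$ and $\Gamma\ge1$, yields
$$\sum_{T_0<t\le T}\mathbb EG_t\le C\beta^2s\Gamma.\tag{2}$$

**Step 2: novelty creates gain.** Suppose that $t$ is active, and put
$$U(\xi)=\max\{A_{t-1}(x,\xi):x\in\mathcal X,\ \sigma_{t-1}(x)\le s\}.$$
This function is determined by $\mathcal D_{t-1}$. It is convex, with slopes in $[0,s]$. By (F3), $U(\xi_t)=g_t^*$, and $v_t$ is a subgradient at $\xi_t$. Define
$$\chi_t=U(\xi_t+w)-U(\xi_t)-wv_t\ge0.$$
For $\delta\in[0,w]$, convexity and $g_t^*\ge m$ give
$$A_{t-1}(x_t,\xi_t+\delta)\ge\max\{m,\ U(\xi_t+\delta)-\chi_t\}.\tag{3}$$

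Suppose further that $\zeta_t\in[1,2]$, so that $\theta=\zeta_t\sqrt{q_t}\in[cs,2]$. Consider
$$\xi=\xi_t+\delta-(1-\omega_t)\theta\in[-B,B].$$
By (1), every $x$ with $\sigma_{t-1}(x)\le s$ satisfies
$$A_t(x,\xi)=A_{t-1}(x,\xi_t+\delta)+\theta\bigl(\varrho_{t-1}(x,x_t)-1+\omega_t\bigr)\sigma_{t-1}(x)+e(x),$$
where $|e(x)|\le Bs^3/\sigma^2$. The middle term equals $\theta\omega_tv_t$ at $x_t$. It is nonpositive at every earlier active query. Together with (3), this gives
$$V_t(\xi)-V_t^-(\xi)\ge cs^2\omega_t-\chi_t-C\beta s^3.$$

Now integrate over $\delta\in[0,w]$. The event $\zeta_t\in[1,2]$ has constant conditional probability, and $G_t\ge0$ always. Writing $\mathbb 1_t$ for the indicator that $t$ is active, we obtain
$$s^2\,\mathbb E[\omega_t\mathbb 1_t]\le C\Bigl(\mathbb EG_t/w+\mathbb E[\chi_t\mathbb 1_t]+\beta s^3\,\mathbb E\mathbb 1_t\Bigr).\tag{4}$$

**Step 3: randomization controls the curvature.** Let $U'$ be the right derivative of $U$. If $t$ is active and $\xi_t\in(iw,(i+1)w]$ for some $i\in\mathbb Z$, then
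$$\chi_t\le w\bigl[U'((i+2)w)-U'(iw)\bigr],\qquad g_t^*\in[U(iw),U(iw)+sw].$$
By Lemma C.2, the second event has probability at most $C\beta\sqrt T\,sw$ given $\mathcal D_{t-1}$. The brackets sum over $i$ to at most $2s$. Hence
$$\mathbb E[\chi_t\mathbb 1_t]\le C\beta\sqrt T\,s^2w^2.\tag{5}$$

Combining (2), (4) and (5),
$$\sum_t\mathbb E[\omega_t\mathbb 1_t]\le C\Bigl(\frac{\beta^2\Gamma}{sw}+\beta T^{3/2}w^2+\beta\sum_t\mathbb E[v_t\mathbb 1_t]\Bigr).$$
The sum over levels is at most
$$C\bigl(\beta^2\Gamma\sqrt T/w+\beta^3T^{3/2}w^2+\beta\sqrt{T\Gamma}\bigr)\le C\beta^3T^{5/6}\Gamma^{2/3}.$$
This proves the inequality. The last assertion of the theorem follows from Lemma C.4. ∎

### B.2 Proof of Theorem 4.2

Fix a small $\eta>0$. Define $\Delta,\rho,\varepsilon$ by
$$\Delta=T^{-1/(2\alpha)-\eta},\qquad(\rho/\Delta)^{d-\kappa}=T^{-11/12-5\eta},\qquad w(\varepsilon)=\rho.$$
Put $t\in J$ if $\|x_t-x_j\|>\rho$ for every earlier $j\in J$. This set is admissible. Every query lies within $\rho$ of a query with an index in $J$ no later than its own.

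Let $\mathcal G$ be the event of Lemma C.5, and put
$$\mathcal G'=\mathcal G\cap\Bigl\{M(\varepsilon)\le T^\eta,\ \sum_{t\le T}r(x_t)\le T^{1/2+\eta}\Bigr\}.$$
Lemmas C.3 and C.4 and Markov's inequality give $\Pr(\mathcal G\setminus\mathcal G')\to0$. Let $J'=J\cap[1,T]$ if $\nu\le2$. If $\nu>2$, keep in $J'$ only those of these indices with $\|x_t-x^*\|\le T^{-1/4}$.

We claim that on $\mathcal G'$,
$$\sigma_{t-1}(x_t)\sqrt{\omega_t}\ge c(\rho/\Delta)^\kappa T^{-1/2-2\eta}\qquad(t\in J').\tag{6}$$
If $\omega_t=1$, this follows from (F3). Otherwise, let $j$ attain the maximum in the definition of $\omega_t$.

The posterior kernel has squared Hilbert norm $\|b\|_{\mathcal H}^2+\sigma^{-2}\sum_{i<t}b(x_i)^2$. By Cauchy–Schwarz in that space, every nonzero $b\in\mathcal H$ with $b(x_j)=0$ satisfies
$$2\sigma_{t-1}^2(x_t)\omega_t\ge\min_{u\in\mathbb R}{\rm Var}\bigl(f(x_t)-uf(x_j)\mid\mathcal D_{t-1},x_t\bigr)\ge\frac{b(x_t)^2}{\|b\|_{\mathcal H}^2+\sigma^{-2}\sum_{i<t}b(x_i)^2}.\tag{7}$$

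*Case $\nu\le2$.* Take a smooth bump of height one, centered at $x_t$ and supported within distance $\rho$. By (F2) and $\rho^{-2\nu}\ge T$, the right-hand side of (7) is at least $c\rho^{2\nu}$. This gives (6).

*Case $\nu>2$.* Put $D=\|x_t-x_j\|>\rho$ and $e=(x_t-x_j)/D$. Take the derivative of $k(\cdot,z)$ at $z=x_j$ in direction $e$. Viewing $k$ as a function of distance, this derivative is
$$b(x)=\phi(\|x-x_j\|)\langle e,x-x_j\rangle,\qquad\phi(u)=-k'(u)/u.$$
The function $\phi$ is continuous and positive on $[0,\sqrt d]$, and $\|b\|_{\mathcal H}^2=\phi(0)$. The quadratic growth on $\mathcal G$ gives
$$\sum_{i<t}\|x_i-x_j\|^2\le3\sum_{i<t}r(x_i)+3\sqrt T+3TD^2.$$
The right-hand side of (7) is therefore at least $cD^2/(T^{1/2+\eta}+TD^2)\ge c\rho^2T^{-1/2-\eta}$. This again gives (6).

By (6), Cauchy–Schwarz, Theorem 4.1 and Lemma C.4,
$$\mathbb E\bigl[\mathbb 1_{\mathcal G'}|J'|\bigr]\le C(\Delta/\rho)^\kappa T^{1/2+2\eta}\Bigl(\Gamma_T\,\mathbb E\sum_{t\in J,\,t\le T}\omega_t\Bigr)^{1/2}\le(\Delta/\rho)^\kappa T^{11/12+3\eta}.$$

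Let $\theta$ be the independent translation in Lemma C.5. Suppose that $\mathcal G'$ holds and some query up to time $T$ lies in $S_\varepsilon+\theta$. Then some $x_j$ with $j\in J\cap[1,T]$ is within $\rho$ of this set. In fact $j\in J'$, because for $\nu>2$,
$$\|x_j-x^*\|\le\rho+\sqrt\varepsilon+\sqrt d\,\Delta\le T^{-1/4}.$$
Thus $\theta$ lies in one of $M(\varepsilon)|J'|$ balls of radius $C\rho$, which are independent of $\theta$. The probability of this event is at most
$$CT^\eta(\rho/\Delta)^d\,\mathbb E\bigl[\mathbb 1_{\mathcal G'}|J'|\bigr]\le CT^{-\eta}.$$
Lemma C.5 now gives ${\rm BSR}_T\ge c\varepsilon=c\rho^\alpha/\sqrt{\log T}$. Since $\eta$ is arbitrary, the theorem follows. ∎

### B.3 Proof of Theorem 4.3

Let $\mathcal E_K$ be the event that $\|f\|_\infty\le K$ and, for all $t$, $\|\mu_t\|_\infty\le K$ and $|\xi_t|\le K\sqrt{\log(t+1)}$. The norms are taken over $\mathcal X$. Since $\|\mu_t\|_\infty\le\mathbb E[\|f\|_\infty\mid\mathcal D_t]$, Doob's inequality and the assumption on $\xi_t$ give $\Pr(\mathcal E_K)\to1$ as $K\to\infty$.

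Fix $K$ with $\Pr(\mathcal E_K^c)\le p_0/4$, where $p_0$ comes from Lemma C.5. Constants may now depend on $K$. Let $I\subset(0,1)$ be an open interval of length $\Delta=T^{-5/4}$, which may depend on $f$.

**Step 1: derivatives of the acquisition function.** Fix $n<T$. Write $\mathbf k(x)=(k(x,x_j))_{j\le n}$, $\mathbf Q=(\mathbf K+\sigma^2\mathbf I)^{-1}$ and $\mathbf w=\mathbf Q\mathbf k$, where $\mathbf K$ is the Gram matrix. We have
$$\partial_x^2k(x,x_j)=\lambda^2k(x,x_j)-2\lambda\delta_{x_j},\qquad(\mathbf Q\mathbf y)_j=\frac{y_j-\mu_n(x_j)}{\sigma^2},\qquad\mathbf w_j(x_j)=\frac{\sigma_n^2(x_j)}{\sigma^2}.$$
Since $\mu_n'=\mathbf k'^\top\mathbf Q\mathbf y$ and $\sigma_n'=-\mathbf k'^\top\mathbf w/\sigma_n$, the derivative of $A_n(\cdot,\xi)$ jumps at $z$ by
$$\frac{2\lambda}{\sigma^2}\sum_{j\le n:\,x_j=z}\bigl(A_n(z,\xi)-y_j\bigr).\tag{8}$$

Between queries, $\|\mathbf k'\|\le\lambda\sqrt T$. Also $\sigma^2\|\mathbf w\|^2\le\sigma_n^2$, because the left-hand side is the part of the prediction variance due to noise. Hence $|\sigma_n'|\le C\sqrt T$. Furthermore,
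$$|(\sigma_n^2)''|=2\mathbf k'^\top\mathbf Q\mathbf k'+2\lambda^2\mathbf k^\top\mathbf Q\mathbf k\le CT.$$
By (F3), between queries we therefore have
$$\mu_n''=\lambda^2\mu_n,\qquad|\sigma_n''|\le CT^{3/2}.\tag{9}$$

For $n\ge1$, some interval of length at most $n^{-1/2}$ contains at least $\sqrt n/2$ of the first $n$ queries. Averaging their observations shows that $\min_x\sigma_n^2(x)\le Cn^{-1/2}$. Consequently, $\max_xA_{t-1}(x,\xi_t)\ge-C$ on $\mathcal E_K$. Together with the bounds on $\mu_{t-1}$ and $\sigma_{t-1}'$, this gives a constant $K'$ such that, on $\mathcal E_K$ and for $t\le T$,
$$x_t\in I\quad\Longrightarrow\quad A_{t-1}(\cdot,\xi_t)\ge-K'\text{ on }I.\tag{10}$$

**Step 2: a shrinking set contains all queries in $I$.** Take $H=CT^{3/2}\sqrt{\log T}$ with $C$ large. On $I$, define
$$F_n(x)=-\frac H2x^2-\frac12\sum_{j\le n:\,x_j\in I}(K'+y_j)|x-x_j|.$$
Let $\mathcal C_n$ be the set of points of $I$ at which some affine majorant of $F_n$ touches $F_n$. We claim that on $\mathcal E_K$, for $t\le T$,
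$$x_t\in I\ \Rightarrow\ x_t\in\mathcal C_{t-1},\qquad\text{and}\qquad\mathcal C_t\subset\mathcal C_{t-1}.\tag{11}$$

Only the case $x_t\in I$ needs proof. By (8)–(10), $F_{t-1}$ equals $\frac{\sigma^2}{2\lambda}A_{t-1}(\cdot,\xi_t)$ plus a concave function. Each summand has an affine majorant touching at $x_t$, so $x_t\in\mathcal C_{t-1}$.

If $F_t-F_{t-1}$ is convex, then $F_{t-1}$ is $F_t$ plus a concave function, and the inclusion follows in the same way. Otherwise, take $x\in\mathcal C_t$ with $x\neq x_t$, say $x>x_t$. The difference $F_t-F_{t-1}$ is affine on $[x_t,\sup I)$. Hence some line $l$ majorizes $F_{t-1}$ there and touches it at $x$.

Let $l_0$ be an affine majorant of $F_{t-1}$ on $I$ touching at $x_t$. Then $l-l_0$ is nonnegative at $x_t$ and nonpositive at $x$. It is therefore nonnegative to the left of $x_t$. Thus $l$ majorizes $F_{t-1}$ on all of $I$, proving (11).

**Step 3: low observations create empty gaps.** Put $u=1/(2H)$, so that $\Delta/u\ge1$. The queries divide $I$ into gaps. Suppose that a new point $x_t$ splits a gap into pieces of lengths $au\le bu$, and put
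$$m_t=\min\{\sqrt a,\,b,\,1\}.$$
Set $m_t=0$ if $x_t$ is a repeated point or lies outside $I$.

Suppose that $m_t>0$ and $y_t\le-K'-1$. Then $F_t'$ jumps by at least one at $x_t$. Place the origin at $x_t$, with the longer piece on the right. If $x\in(0,bu)\cap\mathcal C_t$, the tangent at $x$ must majorize $F_t$ at $-z$ for every $0<z<u\min\{a,1\}$. This requires $H(x+z)^2/2\ge z$, and hence
$$x\ge2\sqrt{uz}-z\ge\sqrt{uz}.$$
By (11), on $\mathcal E_K$ no query up to time $T$ enters $(0,m_tu)$. Each final gap has two endpoints, so
$$\sum_{t\le T}m_t\mathbb 1\{y_t\le-K'-1\}\le2\Delta/u\quad\text{on }\mathcal E_K.\tag{12}$$

Condition on an $f$ with $\|f\|_\infty\le K$. Given the past and $x_t$, the indicator in (12) equals one with probability at least a constant $p>0$. Since $m_t\in[0,1]$, iterated conditioning gives
$$\mathbb E\Bigl[\exp\Bigl(\sum_{t\le T}m_t\bigl(p/2-\mathbb 1\{y_t\le-K'-1\}\bigr)\Bigr)\,\Big|\,f\Bigr]\le1.$$
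Using $z\le e^z$ and (12), we obtain
$$\mathbb E\Bigl[\mathbb 1_{\mathcal E_K}\sum_{t\le T}m_t\,\Big|\,f\Bigr]\le C\Delta/u.\tag{13}$$

**Step 4: most of $I$ is far from the queries.** Let $\psi(g)=\int_0^g\log_+(1/z)\,dz$. For $a\le b$,
$$\psi(a)+\psi(b)-\psi(a+b)\le2\min\{\sqrt a,b,1\}.$$
Indeed, the left-hand side is at most $\psi(a)\le2\min\{\sqrt a,1\}$. It is also at most $\int_0^b\log(1+b/z)\,dz=2b\log2$.

If the final gaps have lengths $g_iu$, it follows that $\sum_i\psi(g_i)\le1+2\sum_tm_t$. For $\delta<1/2$, we have $\min\{g,2\delta\}\le\psi(g)/\log(1/(2\delta))$. Let $P_I$ be the fraction of $I$ within distance $\delta u$ of one of the first $T$ queries or an endpoint of $I$. Then (13) gives
$$\mathbb E[\mathbb 1_{\mathcal E_K}P_I\mid f]\le C/\log(1/(2\delta)).\tag{14}$$

Choose $\varepsilon$ with $w(\varepsilon)=\varepsilon^2\log T=\delta u$. On $\mathcal G$, apply (14) to $I=(z,z+\Delta)$ for each center $z$ of the $M(\varepsilon)$ intervals covering $S_\varepsilon$. For $\theta$ uniform on $(0,\Delta)$, we obtain
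$$\Pr\bigl(\mathcal G\cap\mathcal E_K\cap\{\exists t\le T:x_t\in S_\varepsilon+\theta\}\bigr)\le\frac{C\,\mathbb EM(\varepsilon)}{\log(1/(2\delta))}.$$
By Lemma C.3, a small constant $\delta$ makes this at most $p_0/4$. Lemma C.5 with $\eta=1/4$ yields ${\rm BSR}_T\ge c\varepsilon\ge c(T\log T)^{-3/4}$. ∎

**EI is UCB-type.** Let $\Phi$ be the standard normal distribution function, and put $z=(\mu_{t-1}(x_t)-\max\mu_{t-1})/\sigma_{t-1}(x_t)\le0$. EI is convex in the mean and standard deviation, with gradient $(\Phi(z),\Phi'(z))$ at the query. A maximizer of a convex function over a set also maximizes its linearization at that point. Hence we may take $\xi_t=\Phi'(z)/\Phi(z)\le|z|+1$. The maximal EI lies between $\Phi'(0)\min_x\sigma_{t-1}(x)$ and $\Phi'(z)$, so (F3) gives $z^2\le\log(1+t/\sigma^2)$.

## Appendix C Auxiliary Lemmas

**Lemma C.1.** Let $W_t=\sup_{\mathcal X}|f-\mu_{t-1}|/\sigma_{t-1}$, and define $W_t'$ with $g_t$ in place of $f$. For all data and $u\ge0$, each of these variables exceeds $C\sqrt{\log(t+1)}+u$ with conditional probability at most $e^{-u^2/2}$. For PIMS, $|\xi_t|\le W_t'$.

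*Proof.* The standardized process has unit variance. Conditioning decreases increment variances, so (F3) bounds its canonical distance by $C\sqrt t\,\|x-x'\|^c$. Dudley's bound and the Borell–TIS inequality give the first claim. Evaluating the definition of $\xi_t$ at a maximizer of $g_t$ gives $\xi_t\le W_t'$. The inequality $g_t^*\ge g_t(x_t)$ gives $\xi_t\ge-W_t'$. ∎

We set $\beta=C\sqrt{\log T}\ge1$, with $C$ large enough that $\Pr(\max\{W_t,W_t'\}>\beta)\le T^{-3}$ for $t\le T$.

**Lemma C.2.** For $t\le T$, all data, and every interval $I$ of length at least $T^{-2}$,
$$\Pr(g_t^*\in I\mid\mathcal D_{t-1})\le C\beta\sqrt T\,|I|.$$

*Proof.* We use Nazarov's inequality (Chernozhukov et al., 2017). If $Y$ is a centered Gaussian vector in $\mathbb R^N$ with variances at least $s^2$, then for all $y\in\mathbb R^N$ and $\delta>0$,
$$\Pr(Y\le y+\delta\mathbf 1)-\Pr(Y\le y)\le(\delta/s)\bigl(\sqrt{2\log N}+2\bigr).$$

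By (F1), we can tile $\mathcal X$ with $N=T^{O(1)}$ closed cubes such that the largest oscillation of $f$ on a cube has expectation at most $T^{-4}$. For a fixed design, $f$ is the sum of the posterior error and an independent centered process. Jensen's inequality therefore gives the same bound for $g_t-\mu_{t-1}$.

Choose a maximizer of $\mu_{t-1}$ in each cube. The maximum of $g_t$ over these points is within $T^{-2}$ of $g_t^*$, except with conditional probability at most $T^{-2}$. Apply Nazarov's inequality to this finite maximum, using (F3). ∎

**Lemma C.3.** For $h\ge T^{-3}$, put $w(h)=(h\sqrt{\log T})^{1/\alpha}$. The set $S_h$ is covered by $M(h)$ cubes of side at most $w(h)$, which meet $S_h$ and depend only on $f$, with $\mathbb EM(h)\le C$.

*Proof.* We may assume $w=w(h)\le1$. Tile $\mathcal X$ with equal cubes of side in $[w/2,w]$, and retain those meeting $S_h$. For a cube $Q$ with center $z$, define
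$$b=\begin{cases}2h\,\varphi((\cdot-z)/w),&\nu\le2,\\2hw^{-2}k(\cdot,z),&\nu>2,\end{cases}$$
where $\varphi$ is smooth, compactly supported and equal to one on $[-1,1]^d$. In both cases, $\|b\|_{\mathcal H}\le C/\sqrt{\log T}$.

For a large constant $R$, we have $b(x)-b(x')\ge2h$ whenever $x\in Q$, $x'\in\mathcal X$ and $\|x'-z\|\ge Rw$. For $\nu>2$, this follows from $1-k(x,z)\asymp\|x-z\|^2$ on $\mathcal X$. Let $E_Q$ be the set of functions whose maximizers on $\mathcal X$ all lie within $Rw$ of $z$. If $Q$ meets $S_h$, then $f+b\in E_Q$.

By the Cameron–Martin theorem, the law of $f+b$ has density $\exp(\|b\|_{\mathcal H}Z-\|b\|_{\mathcal H}^2/2)$ relative to that of $f$. Under the shifted law, $Z\sim\mathcal N(\|b\|_{\mathcal H},1)$. Splitting at $Z=\|b\|_{\mathcal H}+\sqrt{2q\log T}$ gives
$$\Pr(f+b\in E_Q)\le C_q\Pr(f\in E_Q)+T^{-q}.$$
A function belongs to only boundedly many $E_Q$, and there are polynomially many cubes. Summing with $q$ large proves the claim. ∎

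**Lemma C.4.** For TS and PIMS, uniformly in $h\in[T^{-3},1]$,
$$\mathbb E\#\{t\le T:r(x_t)>h\}\le T^{o(1)}h^{-2}.$$
Moreover, ${\rm BCR}_T\le T^{1/2+o(1)}$ and $\Gamma_T\le T^{o(1)}$.

*Proof.* For $h\ge T^{-3}$, put $s=h/(8\beta)$ and
$$N(h)=\#\{t\le T:r(x_t)\le h,\ \sigma_{t-1}(x_t)\ge s\}.$$
This count is zero if $s>1$. Otherwise, fix a non-integer $a<\alpha$, and consider $n$ counted queries in a cube of side at most $v$, where $v^a=c_0s$. Let $\mathbf K$ be their Gram matrix.

Split $f$ on the cube into its Taylor polynomial of degree $\lfloor a\rfloor$ and a remainder. By (F1), $\mathbf K\preceq2\mathbf K_1+2\mathbf K_2$, where $\mathbf K_1$ has rank at most $d+1$ and trace at most $Cn$, and ${\rm tr}\,\mathbf K_2\le Cnv^{2a}$. Omitting observations only increases posterior variances, so
$$n\log(1+s^2/\sigma^2)\le\log\det(\mathbf I+\sigma^{-2}\mathbf K)\le C\log T+Cnv^{2a}.$$
For small $c_0$, this gives $n\le Cs^{-2}\log T$. Subdividing the cubes of Lemma C.3 and taking $a$ arbitrarily close to $\alpha$ yields
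$$\mathbb EN(h)\le T^{o(1)}h^{-2}.\tag{15}$$

Put $\delta_t=g_t^*-f^*$, which has a symmetric law, and let
$$E_t=\bigl\{g_t^*-f(x_t)\ge\tfrac12\max\{h,r(x_t)\}\bigr\}.$$
The event $E_t$ holds if $\delta_t>h/2$. It also holds if $r(x_t)>h$ and $\delta_t\ge-h/2$. Symmetry therefore gives $\Pr(r(x_t)>h)\le2\Pr(E_t)$.

When $W_t,W_t'\le\beta$, both algorithms satisfy $g_t^*-f(x_t)\le2\beta\sigma_{t-1}(x_t)$. On $E_t$, iteration $t$ is then counted by $N(2^jh)$ for the least $j\ge0$ with $r(x_t)\le2^jh$. Hence
$$\mathbb E\#\{t\le T:r(x_t)>h\}\le1+2\sum_{j\ge0}\mathbb EN(2^jh),$$
and (15) proves the first claim.

Integrating this bound over $h\in[T^{-1/2},1]$ gives the BCR bound. Smaller regrets contribute at most $\sqrt T$, and larger ones are controlled by the bound at $h=1$ and (F1). Finally,
$$\#\{t\le T:\sigma_{t-1}(x_t)>h\}\le\#\{t\le T:r(x_t)>h\}+N(h).$$
Integrating against $2h\,dh$ over $[T^{-1/2},1]$ gives $\Gamma_T\le T^{o(1)}$. ∎

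**Lemma C.5.** There is an event $\mathcal G$, determined by $f$ and of probability $p_0>0$, with the following properties.

1. On $\mathcal G$, we have $S_\varepsilon\subset[1/4,3/4]^d$ for $\varepsilon<1$. If $\nu>2$, then also $r(x)\ge\|x-x^*\|^2$ on $\mathcal X$.
2. Fix $\eta>0$ and put $\Delta=T^{-1/(2\alpha)-\eta}$. Let $\theta$ be uniform on $(0,\Delta)^d$, independently of $f$ and the run. If $\nu\le1$, or if the algorithm has ${\rm BCR}_T\le T^{1/2+o(1)}$, then uniformly in $\varepsilon\in(0,1)$,
$${\rm BSR}_T\ge\varepsilon\Bigl[p_0-\Pr\bigl(\mathcal G\cap\{\exists t\le T:x_t\in S_\varepsilon+\theta\}\bigr)-o(1)\Bigr].$$

*Proof.* Let $\mathcal G$ require that the maximum of $f$ on $[1/4,3/4]^d$ exceed its supremum on the rest of $[-1,2]^d$ by at least one. If $\nu>2$, also require the stated quadratic growth.

Let $z_0$ be the center of $\mathcal X$. For almost every path, $f+Lk(\cdot,z_0)$ meets these requirements for all large $L$. For the growth condition, this uses $f\in C^2$ and the unique, nondegenerate maximum of $k(\cdot,z_0)$. Cameron–Martin equivalence gives $p_0>0$.

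By stationarity, $f_\theta=f(\cdot-\theta)$ has the prior law. On $\mathcal G$, its $\varepsilon$-optimal set in $\mathcal X$ is $S_\varepsilon+\theta$. Let $P_f$ be the law of $\mathcal D_T$ when the objective is $f$. Then
$${\rm BSR}_T\ge\varepsilon\,\mathbb E\bigl[\mathbb 1_{\mathcal G}\,P_{f_\theta}(x_t\notin S_\varepsilon+\theta\text{ for all }t\le T)\bigr].$$
It therefore suffices to prove $\mathbb E[\mathbb 1_{\mathcal G}{\rm TV}(P_f,P_{f_\theta})]\to0$. The chain rule gives
$${\rm KL}(P_f\|P_{f_\theta})=\frac1{2\sigma^2}\mathbb E_{P_f}\sum_{t\le T}\bigl(f(x_t)-f(x_t-\theta)\bigr)^2.$$

Choose a non-integer $a<\alpha$ such that $\Delta^a\le T^{-1/2-\eta'}$ for some $\eta'>0$. Let $C_f$ denote constants depending also on $\|f\|_{C^a([-1,2]^d)}$. If $a<1$, which is automatic for $\nu\le1$, the divergence is at most $C_fT\Delta^{2a}\to0$.

If $a>1$, a step of length $s\in(0,1]$ along the gradient shows that $s\|\nabla f(x)\|\le r(x)+C_fs^a$ on $\mathcal G$. Optimizing over $s$ gives $\|\nabla f(x)\|\le C_fr(x)^{1-1/a}$. Therefore
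$$\bigl(f(x)-f(x-\theta)\bigr)^2\le C_f\bigl(\Delta^2r(x)^{2-2/a}+\Delta^{2a}\bigr)\le C_f\Delta^a\bigl(r(x)+\Delta^a\bigr).$$
By the BCR assumption and Markov's inequality, the divergence tends to zero in probability on $\mathcal G$. Pinsker's inequality and bounded convergence complete the proof. ∎
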